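# A Short Proof of the Chi-bar-squared Limit in Constrained High Dimensional Inference

Claude

*Autonomous unpublished manuscript*

## Abstract

Yu, Gupta and Kolar introduced Wald, likelihood ratio and score tests for a cone-constrained parameter in a sparse high dimensional model. Their main theorem gives the three statistics a common chi-bar-squared limit under the null. We give a short, self-contained proof built on one Taylor expansion, centered at the penalized estimator and evaluated at three points. The proof also relaxes the sample size requirement from $s^6\log^2p=o(n)$ to $s^5\log^2p=o(n)$.

The printed theorem needs a correction. Its likelihood ratio and score parts tacitly require the constrained minimizers to lie near the true parameter. We prove that they do for convex losses, and that suitable local minimizers exist in general. An example shows that these two parts fail for unrestricted global minimizers.

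## 1 Introduction

Parameters are often known to be nonnegative or ordered, and a test can gain power by using this knowledge. The null distribution then changes. If $X\sim N(\mu,1)$ with $\mu\ge0$, the likelihood ratio statistic for $\mu=0$ is $\max(X,0)^2$, whose null law is the mixture $\frac12\chi_0^2+\frac12\chi_1^2$. In general one obtains the squared length of a Gaussian vector projected onto a cone, which is called a chi-bar-squared variable.

Yu, Gupta and Kolar [17] carry this theory over to models with parameter $\beta=(\alpha,\theta)\in\mathbb R^p$, where $\alpha$ has fixed dimension $d$ and the nuisance parameter $\theta$ is high dimensional. Given a closed convex cone $C\subseteq\mathbb R^d$ and a linear subspace $M\subseteq C$, they test

$$H_0:\alpha^*\in M\quad\text{versus}\quad H_A:\alpha^*\in C\setminus M .$$

Their Theorem 9 gives the null limit of three statistics. Its proof rests on eight lemmas. It treats the score, the information and the one-step estimator in turn, bounding nine remainder terms for scalar $\alpha$. It then invokes further expansions for the likelihood ratio and score statistics.

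In this paper we replace all of these expansions by one. The decorrelation matrix is computed from the Hessian at the penalized estimator $\hat\beta$, so we expand at $\hat\beta$. There the constant and linear terms can be read off from the definition of the algorithm, and the result is the deterministic inequality (6) below. At three different points, this inequality gives the normality of the one-step estimator, the linearity of the decorrelated score, and the linearity of the gradient of the decorrelated likelihood. First-order optimality then reduces all three statistics to the same projection. The only probabilistic tools are Hoeffding's inequality, the Lindeberg central limit theorem and the continuous mapping theorem.

### 1.1 Related Work

**High-dimensional inference without constraint.** The decorrelated score is due to Ning and Liu [12], and the proof in [17] follows Fang, Ning and Liu [4]. Evaluated at the true parameter, inequality (6) is the familiar debiasing decomposition of [18, 16, 9]. Controlling its nuisance term through the Dantzig constraint is also suggested in [12]. Our observation is that the same inequality supplies every other expansion the theorem needs. We bound the error of the Dantzig selector by the standard argument of [2, 1]. To pass from sparse vectors to general ones we use, and reprove, Oliveira's transfer principle [13, Lemma 5.1], which is based on Maurey's sampling method.

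**Constrained inference.** The chi-bar-squared theory goes back to Chernoff [3] and Kudô [10]. Lemma 7 below is classical; see Shapiro [14]. Geyer [6] and Shapiro [15] approximate constrained M-estimators by projections, and comparing first-order conditions is a standard device in that setting. Localization by convexity is as in Hjort and Pollard [7]. Recently, Lee, Bhattacharya and Subba Rao [11] simplified the fixed dimensional theory, taking a quadratic approximation as their starting point. Fry [5] studies uniformly valid tests based on one-step estimators under constraints, allowing high dimensional nuisance parameters. His likelihood ratio and score type statistics are built from the Gaussian approximation to the estimator, and differ from those considered here.

### 1.2 Organization of the Paper

Section 2 recalls the procedure. Section 3 contains the assumptions, the theorem and its proof. Section 4 gives the counterexample, and Section 5 concludes. The bounds on the Dantzig selector are proved in Appendix A.

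## 2 Algorithm

Let $\ell=n^{-1}\sum_{i=1}^n\ell_i$ be the negative log likelihood of $n$ independent trials, twice continuously differentiable on $\mathbb R^p$. The true parameter is $\beta^*=(\alpha^*,\theta^*)$. Subscripts $\alpha$ and $\theta$ denote blocks, and $\|A\|_\infty$ is the largest absolute entry of a vector or matrix $A$.

**Algorithm 1** (Yu, Gupta and Kolar [17]).

**Step 1**

1.1. Compute a penalized estimator $\hat\beta=(\hat\alpha,\hat\theta)$ with tuning parameter $\lambda$, and put $\hat H=\nabla^2\ell(\hat\beta)$.

1.2. For $j=1,\dots,d$, let $\hat w_j$ minimize $\|w\|_1$ subject to

$$\|\hat H_{\theta\alpha_j}-\hat H_{\theta\theta}w\|_\infty\le\lambda'. \tag{1}$$

With $\hat W=(\hat w_1,\dots,\hat w_d)$, put

$$\hat V=\begin{pmatrix}I_d\\-\hat W\end{pmatrix}=(\hat v_1,\dots,\hat v_d),\qquad \hat J=\hat H_{\alpha\alpha}-\hat W^\top\hat H_{\theta\alpha}.$$

1.3. Form the decorrelated score, estimator and likelihood:

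$$\hat U(b)=\hat V^\top\nabla\ell(b,\hat\theta),\qquad \tilde\alpha=\hat\alpha-\hat J^{-1}\hat U(\hat\alpha),\qquad \ell_{\rm de}(b)=\ell\big(\hat\beta+\hat V(b-\hat\alpha)\big).$$

**Step 2**

Let $q(b)=\frac12(b-\tilde\alpha)^\top\hat J(b-\tilde\alpha)$, and let $b_M$ and $b_C$ minimize $\ell_{\rm de}$ over $M$ and $C$. The Wald, likelihood ratio and score statistics are

$$
\begin{aligned}
T_w&=2n\big\{\inf\nolimits_M q-\inf\nolimits_C q\big\},\\
T_L&=2n\big\{\ell_{\rm de}(b_M)-\ell_{\rm de}(b_C)\big\},\\
T_s&=n\big\{\hat U(b_M)-\hat U(b_C)\big\}^\top\hat J^{-1}\big\{\hat U(b_M)-\hat U(b_C)\big\}.
\end{aligned}
$$

**Remark 1.** The matrix $\hat J$ is the Jacobian of $\hat U$ at $\hat\alpha$, and is written $\hat H_{\alpha|\theta}$ in [17]. The factor $n$ is missing from the printed formulas for $T_w$ and $T_s$ there. Without it both statistics tend to zero.

## 3 Theoretical result

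Throughout, $d$, $C$ and $M$ are fixed and $n,p\to\infty$; Remark 9 covers bounded $p$. We write $r=\sqrt{\log p/n}$ and abbreviate "with probability tending to one" to "w.h.p."

### 3.1 Assumptions

Let $H^*=\mathbb E\nabla^2\ell(\beta^*)=n\operatorname{Var}\nabla\ell(\beta^*)$ be the Fisher information. Put

$$W^*=(H^*_{\theta\theta})^{-1}H^*_{\theta\alpha},\qquad V^*=\begin{pmatrix}I_d\\-W^*\end{pmatrix},\qquad H^*_{\alpha|\theta}=H^*_{\alpha\alpha}-H^*_{\alpha\theta}W^*,$$

and denote the columns of $W^*$ and $V^*$ by $w_j^*$ and $v_j^*$. The partial information $H^*_{\alpha|\theta}$ determines the limit law, so we take it to equal, or converge to, a fixed matrix $J$. Below, $a$, $c$ and $L$ are positive constants.

**Sparsity Condition:** The vectors $\beta^*,w_1^*,\dots,w_d^*$ each have at most $s$ nonzero entries, where $s\ge1$.

**Score Condition:** $\mathbb E\nabla\ell(\beta^*)=0$.

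**Sparse Eigenvalue Condition:** The entries of $\nabla\ell_i(\beta^*)$, $\nabla^2\ell_i(\beta^*)$ and $H^*$ lie in $[-a,a]$, and $v^\top H^*v\ge c\|v\|_2^2$ whenever $\|v\|_0=O(s)$. We use the last bound for

$$\|v\|_0\le m:=\max\{d(s+1),\,1+\lceil 8as/c\rceil\}.$$

**Estimation Accuracy Condition:** W.h.p., $\|\hat\beta-\beta^*\|_1=O(\lambda s)$ and $\|\hat\beta-\beta^*\|_2=O(\lambda\sqrt s)$.

**Smooth Hessian Condition:** $\|\nabla^2\ell(\beta)-\nabla^2\ell(\beta')\|_\infty\le L\|\beta-\beta'\|_1$ for all $\beta,\beta'$.

**Tuning Condition:** We have $\lambda=O(r)$ and $\lambda'\ge K_0s^{3/2}r$ for a sufficiently large constant $K_0$, and

$$\varepsilon_n:=(s\lambda'+s^{5/2}r)\sqrt{\log p}\to0. \tag{2}$$

In particular $s^2r\to0$ and $s^3/n\to0$.

**Remark 2.** The first five conditions are those of [17, Section 3.1]. We have made explicit the information identity and the trial-by-trial meaning of boundedness, both of which are used in Lemmas 13–15 there. That paper also assumes a sparse eigenvalue bound for $\hat H$, which we do not need.

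**Remark 3.** The rates in [17] are set in its Lemma 7: $\lambda=O(r)$, $\lambda'$ of order $s^2r$, and $s^6\log^2p=o(n)$. They give $\varepsilon_n=O(s^3\log p/\sqrt n)\to0$. With $\lambda'=K_0s^{3/2}r$, condition (2) requires only $s^5\log^2p=o(n)$.

Although [17] writes $\lambda'=O(s^2r)$, some lower bound is needed. In linear regression with a nuisance design of rank $n$, the choice $\lambda'=0$ forces $\hat J=0$. We use the lower bound only to show that $w_j^*$ satisfies (1) w.h.p., so the proof also covers any smaller $\lambda'$ with that property.

### 3.2 Main theorem

Lemma 8 in the appendix shows that $J$ is positive definite, that $\hat J\to J$ in probability, and that

$$\|v_j^*\|_1=O(\sqrt s),\quad \|\hat v_j\|_1=O_P(\sqrt s),\quad \|\hat v_j-v_j^*\|_1=O_P(s\lambda'),\quad \|\nabla\ell(\beta^*)\|_\infty=O_P(r). \tag{3}$$

We equip $\mathbb R^d$ with the inner product $\langle x,y\rangle=x^\top Jy$ and its norm $\|\cdot\|$. Take any deterministic radius $\rho_n$ with $\sqrt n\rho_n\to\infty$ and $s^{3/2}\rho_n\to0$, which is possible because $s^3/n\to0$. Let

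$$B=\{b\in\mathbb R^d:\|b-\alpha^*\|\le\rho_n\}.$$

The following lemma reduces the problem to dimension $d$.

**Lemma 4.** *Under the conditions of Section 3.1,*

$$\sqrt n(\tilde\alpha-\alpha^*)\xrightarrow{d}N(0,J^{-1}). \tag{4}$$

*Moreover, there is $\eta_n=o_P(1)$ such that, w.h.p., each of the maps $G=\hat U,\ \nabla\ell_{\rm de},\ \nabla q$ satisfies*

$$\|J^{-1}G(b)-(b-\tilde\alpha)\|\le\eta_n\big(n^{-1/2}+\|b-\alpha^*\|\big)\quad\text{for all }b\in B. \tag{5}$$

*Proof.* We work on the event that $\hat J$ is invertible. The definitions in Step 1 say that

$$\hat V^\top\nabla\ell(\hat\beta)=\hat J(\hat\alpha-\tilde\alpha),\qquad \hat V^\top\hat H=(\hat J\ \ D)\quad\text{with }\|D\|_\infty\le\lambda'.$$

Take any $\beta=(b,\theta)$ and put $t=\|\beta-\hat\beta\|_1$. By the Smooth Hessian Condition, $\nabla\ell(\beta)=\nabla\ell(\hat\beta)+\hat H(\beta-\hat\beta)+R$ with $\|R\|_\infty\le Lt^2/2$. Multiplying by $\hat V^\top$ gives

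$$\big\|\hat V^\top\nabla\ell(\beta)-\hat J(b-\tilde\alpha)\big\|_\infty\le\lambda't+\tfrac L2\,t^2\max_j\|\hat v_j\|_1. \tag{6}$$

We apply (6) at the following three points.

| Point $\beta$ | Its $\alpha$-block | $\hat V^\top\nabla\ell(\beta)$ |
|---|---|---|
| $\beta^*$ | $b=\alpha^*$ | $\hat V^\top\nabla\ell(\beta^*)$ |
| $(b,\hat\theta)$ | $b\in B$ | $\hat U(b)$ |
| $\hat\beta+\hat V(b-\hat\alpha)$ | $b\in B$ | $\nabla\ell_{\rm de}(b)$ |

Write $h=\|b-\alpha^*\|$. The Estimation Accuracy Condition gives $\|\hat\beta-\beta^*\|_1=O_P(sr)$ and $\|b-\hat\alpha\|\le h+O_P(\sqrt s\,r)$. By (3), all three points therefore have $t\le O_P(1)(sr+\sqrt s\,h)$, uniformly in $b$. As $h\le\rho_n$, the right side of (6) is at most

$$O_P(1)\big\{s\lambda'r+s^{5/2}r^2+(\sqrt s\,\lambda'+s^{3/2}\rho_n)h\big\}=o_P(1)\,(n^{-1/2}+h), \tag{7}$$

where we used (2) and $s\lambda'r+s^{5/2}r^2=\varepsilon_n/\sqrt n$.

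By (3) we also have $(\hat V-V^*)^\top\nabla\ell(\beta^*)=O_P(s\lambda'r)=o_P(n^{-1/2})$. The first point thus gives

$$\sqrt n\,\hat J(\alpha^*-\tilde\alpha)=\sqrt n\,V^{*\top}\nabla\ell(\beta^*)+o_P(1).$$

By the Score Condition, the leading term on the right is a sum of $n$ independent centered vectors. Each has length $O(\sqrt{s/n})=o(1)$, and their total covariance is $V^{*\top}H^*V^*=H^*_{\alpha|\theta}\to J$. The Lindeberg theorem and $\hat J\to J$ yield (4).

It follows that $\|b-\tilde\alpha\|\le h+O_P(n^{-1/2})$. Replacing $\hat J$ by $J$ in (6) therefore adds only another error of the form (7). The second and third points now give (5) for $\hat U$ and $\nabla\ell_{\rm de}$. The same replacement gives (5) for $\nabla q(b)=\frac12(\hat J+\hat J^\top)(b-\tilde\alpha)$. ∎

For a closed convex set $K\subseteq\mathbb R^d$, let $\Pi_K$ be the projection onto $K$ in the norm $\|\cdot\|$. Recall that $\Pi_K$ is 1-Lipschitz and that $\langle\Pi_Ky-y,\,x-\Pi_Ky\rangle\ge0$ for all $x\in K$. Put $C^*=C\cap M^\perp$, with orthogonality taken in $\langle\cdot,\cdot\rangle$.

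The distribution $\bar\chi^2(J^{-1},C^*)$ is by definition the law of

$$\|Z\|^2-\min_{v\in C^*}\|Z-v\|^2=\|\Pi_{C^*}Z\|^2,\qquad Z\sim N(0,J^{-1}). \tag{8}$$

The equality holds for every vector $Z$, because a projection onto a cone is orthogonal to its residual. This law is a mixture of $\chi^2_0,\dots,\chi^2_d$ [14], although the proof does not use that fact.

**Theorem 5** (Theorem 9 of [17], corrected). *Assume the conditions of Section 3.1 and let $\alpha^*\in M$. Then*

$$T_0:=n\|\Pi_{C^*}\tilde\alpha\|^2\xrightarrow{d}\bar\chi^2(J^{-1},C^*).$$

*Each of the following statistics equals $T_0+o_P(1)$, and so has the same limit:*

*(a) $T_w$;*

*(b) $T_L$ and $T_s$, if $\ell_{\rm de}$ is convex w.h.p. (for instance, if $\ell$ is convex), or if $b_M$ and $b_C$ are both $\alpha^*+o_P(s^{-3/2})$;*

*(c) $T_L$ and $T_s$ with no further assumption, when $b_M$ and $b_C$ are replaced by minimizers of $\ell_{\rm de}$ over $M\cap B$ and $C\cap B$. W.h.p. these are local minimizers of $\ell_{\rm de}$ over $M$ and $C$.*

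**Remark 6.** The limit is labelled $\bar\chi^2(H^*_{\alpha|\theta},C^*)$ in [17]. Under the definition given there, the first argument is a covariance matrix, so it should be inverted. More substantially, [17] evaluates a local expansion at $b_M$ and $b_C$ without showing that they are close to $\alpha^*$. Section 4 shows that the stated conditions do not imply the conclusion for these global minimizers, so the proviso in (b) cannot simply be removed. For bounded $s$, its second alternative is ordinary consistency.

### 3.3 Proof of Theorem 5

We need one geometric fact.

**Lemma 7.** *For every $y\in\mathbb R^d$,*

$$\Pi_Cy-\Pi_My=\Pi_{C^*}y,\qquad \|y-\Pi_My\|^2-\|y-\Pi_Cy\|^2=\|\Pi_{C^*}y\|^2 .$$

*Proof.* The cone $C$ is closed under addition and contains $M=-M$. Hence $x-\Pi_Mx\in C^*$ for every $x\in C$, and $C=M+C^*$. For $u\in M$ and $v\in C^*$, orthogonality gives

$$\|y-u-v\|^2=\|y-u\|^2+\|y-v\|^2-\|y\|^2 .$$

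Minimize over $u$ and $v$ separately. The minimizers give the first identity, and the minimum together with (8) gives the second. ∎

We turn to the theorem. Since $\alpha^*\in M$ is orthogonal to the cone $C^*$, we have $\sqrt n\,\Pi_{C^*}\tilde\alpha=\Pi_{C^*}\{\sqrt n(\tilde\alpha-\alpha^*)\}$. The limit of $T_0$ follows from (4) and the continuous mapping theorem.

**The minimizers.** Let $f$ be $q$ or $\ell_{\rm de}$, and let $K$ be $M$ or $C$. Let $x_K$ be any minimizer of $f$ over the compact convex set $K\cap B$, and put $\pi_K=\Pi_K\tilde\alpha$. As $\alpha^*\in K$,

$$\|\pi_K-\alpha^*\|\le\|\tilde\alpha-\alpha^*\|=O_P(n^{-1/2}),$$

so $\pi_K\in K\cap B$ w.h.p. Write $e(b)=J^{-1}\nabla f(b)-(b-\tilde\alpha)$. The first-order conditions for $x_K$ and $\pi_K$ give

$$\langle x_K-\tilde\alpha+e(x_K),\,x_K-\pi_K\rangle\le0\le\langle\pi_K-\tilde\alpha,\,x_K-\pi_K\rangle .$$

Subtracting, and using the Cauchy–Schwarz inequality and (5), we get

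$$\|x_K-\pi_K\|\le\|e(x_K)\|\le\eta_n\big(n^{-1/2}+\|\pi_K-\alpha^*\|+\|x_K-\pi_K\|\big).$$

Since $\eta_n=o_P(1)$, the last term can be absorbed on the left. Thus, uniformly over the choice of minimizer,

$$x_K=\pi_K+o_P(n^{-1/2})=\alpha^*+O_P(n^{-1/2}). \tag{9}$$

In particular, w.h.p. every such $x_K$ lies in the interior of $B$ and is a local minimizer of $f$ over $K$.

**The statistics.** The function $f(b)-\frac12\|b-\tilde\alpha\|^2$ has gradient $Je(b)$. By (5) and (9), this gradient is uniformly $o_P(n^{-1/2})$ on the segment from $x_C$ to $x_M$, whose length is $O_P(n^{-1/2})$. Using (9) again and then Lemma 7,

$$
\begin{aligned}
2n\{f(x_M)-f(x_C)\}&=n\|x_M-\tilde\alpha\|^2-n\|x_C-\tilde\alpha\|^2+o_P(1)\\
&=n\|\pi_M-\tilde\alpha\|^2-n\|\pi_C-\tilde\alpha\|^2+o_P(1)=T_0+o_P(1).
\end{aligned}
$$

Likewise, (5) for $\hat U$, (9) and Lemma 7 give

$$\sqrt n\{\hat U(x_C)-\hat U(x_M)\}=\sqrt n\,J(\pi_C-\pi_M)+o_P(1)=\sqrt n\,J\,\Pi_{C^*}\tilde\alpha+o_P(1).$$

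This vector is $O_P(1)$ and $\hat J^{-1}\to J^{-1}$ in probability, so its quadratic form in $\hat J^{-1}$ is $T_0+o_P(1)$. Taking $f=\ell_{\rm de}$ proves (c).

**Removing the ball.** Suppose $f$ is convex. Then the local minimizer $x_K$ is a global minimizer over $K$. No global minimizer lies outside $B$, since the segment joining it to $x_K$ would contain a minimizer on the boundary of $B$. So minimizing over $K$ and over $K\cap B$ is the same, w.h.p. This proves the first case of (b). It also proves (a), because the Hessian of $q$ tends to $J\succ0$ in probability.

In the second case of (b), let $s^{3/2}\rho_n$ tend to zero slowly enough that $b_M,b_C\in B$ w.h.p. They then minimize $\ell_{\rm de}$ over $M\cap B$ and $C\cap B$, and (c) applies. ∎

## 4 A Counterexample

This section is not needed for the proof. It shows that Theorem 5(b) is false without its proviso.

Let $p=n$, $\alpha=\beta_1$, $C=[0,\infty)$ and $M=\{0\}$. Each trial consists of independent signs $Y_1,\dots,Y_p$ with

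$$\mathbb P(Y_k=\pm1)=\tfrac12\big(1\pm\tfrac12\sin\beta_k\big).$$

Take $\beta^*=0$, $s=1$, the penalty $\lambda\|\beta\|_1$ with $\lambda=r$, and $\lambda'=K_0r$. At $\beta^*$, one trial has gradient $-Y/2$ and Hessian $I/4$, so $H^*=I/4$ and $W^*=0$. The Hessian is diagonal everywhere, and its entries have bounded derivatives.

Let $\bar Y$ be the vector of sample means. From $\log(1+x)\le x$,

$$\ell(\beta)-\ell(0)\ge-\tfrac12\sum_k\bar Y_k\sin\beta_k\ge-\tfrac12\|\bar Y\|_\infty\|\beta\|_1 .$$

By Hoeffding's inequality, $\|\bar Y\|_\infty<2r$ with probability at least $1-2/p$. On this event $\hat\beta=0$, $\hat H=I/4$ and $\hat W=0$. So all conditions of Section 3.1 hold, as does the eigenvalue bound for $\hat H$ assumed in [17].

Put $y=\bar Y_1$. W.h.p. $|y|<1/2$, and then $\ell_{\rm de}$ is minimized over $\mathbb R$ exactly where $\sin b=2y$. By periodicity, $C$ contains such a point whatever the sign of $y$. Hence $\hat U(b_C)=0$ and $\hat U(b_M)=-y/2$, which gives

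$$T_s=ny^2,\qquad T_L=n\{(1+y)\log(1+y)+(1-y)\log(1-y)\}=ny^2+o_P(1).$$

Both statistics converge to $\chi_1^2$, whereas $\bar\chi^2(J^{-1},C^*)$ is the mixture $\frac12\chi_0^2+\frac12\chi_1^2$. The corresponding tests at nominal level 5% have asymptotic level 10%.

## 5 Conclusion

One expansion at the penalized estimator linearizes the decorrelated estimator, score and likelihood gradient together. The three constrained statistics then reduce to the squared length of a single projection. The argument applies to any fixed $d$ and any closed convex cone. For nonconvex likelihoods the Wald test remains valid as it stands, while the other two tests need minimizers that are close to the true parameter.

## References

[1] P. J. Bickel, Y. Ritov and A. B. Tsybakov. Simultaneous analysis of Lasso and Dantzig selector. *Ann. Statist.*, 37:1705–1732, 2009.

[2] E. Candès and T. Tao. The Dantzig selector: statistical estimation when $p$ is much larger than $n$. *Ann. Statist.*, 35:2313–2351, 2007.

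[3] H. Chernoff. On the distribution of the likelihood ratio. *Ann. Math. Statist.*, 25:573–578, 1954.

[4] E. X. Fang, Y. Ning and H. Liu. Testing and confidence intervals for high dimensional proportional hazards models. *J. R. Stat. Soc. B*, 79:1415–1437, 2017.

[5] J. Fry. Uniformly valid inference under interactive and high-dimensional constraints. arXiv:2608.22002, 2026.

[6] C. J. Geyer. On the asymptotics of constrained M-estimation. *Ann. Statist.*, 22:1993–2010, 1994.

[7] N. L. Hjort and D. Pollard. Asymptotics for minimisers of convex processes. Preprint, 1993.

[8] W. Hoeffding. Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.*, 58:13–30, 1963.

[9] A. Javanmard and A. Montanari. Confidence intervals and hypothesis testing for high-dimensional regression. *J. Mach. Learn. Res.*, 15:2869–2909, 2014.

[10] A. Kudô. A multivariate analogue of the one-sided test. *Biometrika*, 50:403–418, 1963.

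[11] J. Lee, A. Bhattacharya and S. Subba Rao. Statistical inference for boundary constrained parameters. arXiv:2610.33321, 2026.

[12] Y. Ning and H. Liu. A general theory of hypothesis tests and confidence regions for sparse high dimensional models. *Ann. Statist.*, 45:158–195, 2017.

[13] R. I. Oliveira. The lower tail of random quadratic forms, with applications to ordinary least squares and restricted eigenvalue properties. arXiv:1312.2903, 2013.

[14] A. Shapiro. Towards a unified theory of inequality constrained testing in multivariate analysis. *Int. Statist. Rev.*, 56:49–62, 1988.

[15] A. Shapiro. On the asymptotics of constrained local M-estimators. *Ann. Statist.*, 28:948–960, 2000.

[16] S. van de Geer, P. Bühlmann, Y. Ritov and R. Dezeure. On asymptotically optimal confidence regions and tests for high-dimensional models. *Ann. Statist.*, 42:1166–1202, 2014.

[17] M. Yu, V. Gupta and M. Kolar. Constrained high dimensional statistical inference. arXiv:1911.07319, 2019.

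[18] C.-H. Zhang and S. S. Zhang. Confidence intervals for low dimensional parameters in high dimensional linear models. *J. R. Stat. Soc. B*, 76:217–242, 2014.

## A Supplementary Material

**Lemma 8.** *Under the conditions of Section 3.1, $J\succeq cI_d$, the bounds (3) hold, and $\hat J\to J$ in probability.*

*Proof.* By definition, $H^*V^*$ has $\alpha$-block $H^*_{\alpha|\theta}$ and $\theta$-block zero. For $x\in\mathbb R^d$ the vector $V^*x$ is $m$-sparse, so

$$c\|x\|_2^2\le c\|V^*x\|_2^2\le x^\top H^*_{\alpha|\theta}\,x\le x^\top H^*_{\alpha\alpha}\,x .$$

Hence $J\succeq cI_d$. Taking $x$ to be a coordinate vector gives $\|v_j^*\|_2^2\le a/c$, so $\|v_j^*\|_1\le\sqrt{2as/c}$.

Hoeffding's inequality [8] says that an average of $n$ independent variables in $[-a,a]$ deviates from its mean by more than $u$ with probability at most $2e^{-nu^2/(2a^2)}$. Apply it with $u=3ar$ to the $p+p^2$ entries of $\nabla\ell(\beta^*)$ and $\nabla^2\ell(\beta^*)$. Together with the Smooth Hessian and Estimation Accuracy Conditions, this shows that w.h.p.

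$$\|\nabla\ell(\beta^*)\|_\infty\le3ar,\qquad \|\hat H-H^*\|_\infty\le3ar+L\|\hat\beta-\beta^*\|_1\le K_1sr \tag{10}$$

for a constant $K_1$. From now on, fix data for which (10) holds.

The $\theta$-block of $\hat Hv_j^*$ equals that of $(\hat H-H^*)v_j^*$. Its entries are therefore at most $K_0s^{3/2}r\le\lambda'$ in absolute value, provided $K_0\ge K_1\sqrt{2a/c}$. So $w_j^*$ satisfies (1), and $\|\hat v_j\|_1\le\|v_j^*\|_1$.

Put $\delta=\hat v_j-v_j^*$, whose $\alpha$-block is zero, and let $S$ be the support of $w_j^*$. The inequality $\|\hat w_j\|_1\le\|w_j^*\|_1$ gives $\|\delta_{S^c}\|_1\le\|\delta_S\|_1\le\sqrt s\|\delta\|_2$. Since both $\hat w_j$ and $w_j^*$ satisfy (1), we obtain

$$\|\delta\|_1^2\le4s\|\delta\|_2^2,\qquad \delta^\top\hat H\delta\le2\lambda'\|\delta\|_1. \tag{11}$$

The vector $\delta$ need not be sparse, so we sample its coordinates, as in [13]. Assume $\delta\ne0$, and let $\mathbf e_k$ denote the $k$th coordinate vector. Let $X_1,\dots,X_m$ be independent, each equal to $\|\delta\|_1\operatorname{sign}(\delta_k)\mathbf e_k$ with probability $|\delta_k|/\|\delta\|_1$. Each has mean $\delta$, and their sum $X$ is $m$-sparse. With $A=H^*-cI$,

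$$0\le\mathbb E\,X^\top AX\le ma\|\delta\|_1^2+m(m-1)\,\delta^\top A\delta .$$

As $m-1\ge8as/c$, this and (11) give

$$\delta^\top H^*\delta\ge c\|\delta\|_2^2-\frac{c}{8s}\|\delta\|_1^2\ge\frac c{8s}\|\delta\|_1^2 .$$

By (10), (11) and $s^2r\to0$, for large $n$ we have

$$2\lambda'\|\delta\|_1\ge\delta^\top\hat H\delta\ge\Big(\frac c{8s}-K_1sr\Big)\|\delta\|_1^2\ge\frac c{16s}\|\delta\|_1^2 .$$

Thus $\|\delta\|_1\le32s\lambda'/c$, which completes (3).

Finally, the $(j,k)$ entry of $\hat J-H^*_{\alpha|\theta}$ is

$$\hat v_j^\top(\hat H-H^*)\mathbf e_k+\delta^\top H^*\mathbf e_k=O(s^{3/2}r+s\lambda'),$$

and this tends to zero by (2). ∎

**Remark 9.** The assumption $p\to\infty$ is used only in this lemma. If $p\ge2$ stays bounded, every vector is $O(s)$-sparse, so $H^*\succeq cI$. Both $\nabla\ell(\beta^*)$ and $\hat H-H^*$ are $O_P(r)$, and inverting $\hat H_{\theta\theta}$ in (1) gives $\hat V-V^*=O_P(\lambda'+r)=O_P(\lambda')$. The lemma, and hence Theorem 5, holds in this case too.
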